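\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathscr P_2(\mathbb R^d)}
\newcommand{\dL}{\mathrm d_{\mathrm L}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bb}{\bm b}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Error estimates independent of the number of players for the trembling hand limit in a class of mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Graber's ``trembling hand'' perturbation of mean field games whose equilibria are described by one scalar. The known error estimate for the vanishing noise limit grows exponentially with the number $N$ of players. We assume that the optimal velocity is bounded, regular and Lipschitz in the state, and that the coupling is bounded and Lipschitz on the Wasserstein space. No monotonicity is imposed. For noise of strength $\e$, we show that the perturbed solution lies everywhere, up to $\e^N$, between two entropy solutions whose data are shifted by $\pm C\e\sqrt{\log(e/\e)}$, with $C$ independent of $N$. The order of the shift is optimal. It follows that the vanishing noise limit exists on a dense $G_\delta$ subset of the Wasserstein space, with no relation between $N$ and $\e$. If the velocity is also Lipschitz in the scalar and $\frac12$-H\"older in time, then for each fixed noise the limit $N\to\infty$ exists in a L\'evy distance, and it is within $C\e$ of the entropy solution.
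\end{abstract}

\maketitle

\section{Introduction}

Mean field games \cite{LL07,HMC06} describe Nash equilibria in very large populations. Without monotonicity there may be several equilibria, and one would like a small noise to choose among them. For games whose equilibrium is determined by a single real number, Graber and M\'esz\'aros \cite{GM24} connected this question with shocks in a transport equation on the space of measures. Graber \cite{Gra25} then restricted that equation to empirical measures of $N$ points and perturbed each point by an independent Brownian motion. His main theorem is an $L^1$ estimate on the distance between the perturbed solution and the entropy solution.

The constant in that estimate is exponential in $N$. To compensate, the noise in \cite{Gra25} has strength $\e^N$, and the result does not reach measures that are not discrete. Finding a vanishing noise limit for such measures is the first open question in \cite[Section 5]{Gra25}.

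In this paper we keep the strength of the noise equal to $\e$ and prove estimates that hold at every point, with constants independent of $N$. A continuous function cannot approximate a shock uniformly, so we allow the datum of the limit equation to be shifted by a small constant, and we estimate the shift. For bounded Lipschitz data (Assumptions \ref{as:b} and \ref{as:sigma}), Theorem \ref{thm:main} gives a shift of the optimal order $\e\sqrt{\log(e/\e)}$. With some more regularity of the velocity (Assumption \ref{as:extra}), Theorem \ref{thm:fixed} constructs the perturbed solution for an infinite population with any initial measure in the Wasserstein space. It also shows that this solution converges at the optimal rate $\e$. We sharpen the $L^1$ estimate of \cite{Gra25} as well.

Several earlier ideas are used. The doubling of variables is due to Kru\v zkov \cite{Kru70} and, for error estimates, to Kuznetsov \cite{Kuz76}. The study of an ordered family of solutions in place of a single one comes from the level set formulations of Giga \cite{Gig02} and Brenier \cite{Bre09}. In particular, Brenier showed, for fluxes independent of $x$, that the level set function is stable in every $L^p$ and keeps its spatial regularity. Inequality \eqref{eq:lip} below is a viscous version of the latter fact. Our contribution is the comparison of different noises and different populations with constants that do not depend on the dimension.

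Pointwise estimates for viscous approximations are known in one dimension for convex fluxes and piecewise smooth solutions \cite{TT99}. In high dimension, the closest result we know is that of Daudin, Jackson and Seeger \cite{DJS26}. They obtain two-sided bounds with a shift, uniformly in $N$, for the Nash system of a submodular potential game. That is a different equation, and their argument rests on the coordinatewise monotonicity studied in \cite{LS23}, which we do not assume. Selection by the large population limit was found earlier in special models \cite{CDFP19,DT20}. See also \cite{CG26} for vanishing viscosity rates with monotone couplings, and \cite{CDZ26} for another notion of trembling hand perfection.

Section \ref{sec:examples} gives examples that limit what any estimate can say. The main results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:conclusion} lists what remains open, and the $L^1$ estimate is proved in the appendix.

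\subsection{The setting}

In the games of \cite{GM24,Gra25}, time is counted backwards from the horizon $t$. A player who anticipates the value $a$ of the scalar parameter has optimal velocity $b(s,a,x)$. The value $a$ is an equilibrium if the resulting final distribution $\mu$ satisfies $a=\sigma_0(\mu)$. We take $b$ and $\sigma_0$ as the data.

\begin{assumption}\label{as:b}
The field $b:[0,\infty)\times\R\times\R^d\to\R^d$ is continuous together with $\partial_ab$ and $D_xb$. It is locally H\"older in $t$, uniformly in $(a,x)$. Moreover $|b|\le M$ and $|D_xb|\le L$.
\end{assumption}

\begin{assumption}\label{as:sigma}
The function $\sigma_0:\PP\to\R$ satisfies $|\sigma_0|\le S$ and $|\sigma_0(m)-\sigma_0(m')|\le KW_2(m,m')$, where $S,K>0$.
\end{assumption}

These two assumptions are always in force. We do not need the support condition on $\sigma_0$ or the second derivative bounds used in \cite{Gra25}. If $b$ is given only for $a$ in a neighborhood of $[\inf\sigma_0,\sup\sigma_0]$, we extend it by composing with a smooth map from $\R$ into that neighborhood which fixes the interval. The next assumption is used only where it is mentioned.

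\begin{assumption}\label{as:extra}
We have $|b(t,a,x)-b(t',a',x)|\le L(|t-t'|^{1/2}+|a-a'|)$.
\end{assumption}

For $\bx\in(\R^d)^N$ write $\mu_{\bx}=\frac1N\sum_j\delta_{x_j}$ and $\bb(t,a,\bx)=(b(t,a,x_j))_{j=1}^N$. Given $\e\in(0,1]$ and $\lambda\in\R$, let $\sigma_{N,\e}(t,\bx,\lambda)$ be the solution $u$ of
\begin{equation}\label{eq:pde}
\partial_tu+\bb(t,u,\bx)\cdot Du=\frac{\e^2}2\Delta u,\qquad u(0,\bx)=\sigma_0(\mu_{\bx})+\lambda .
\end{equation}
By It\^o's formula, $a_s=\sigma_{N,\e}(t-s,\bm X_s,\lambda)$ solves
\[
d\bm X_s=-\bb(t-s,a_s,\bm X_s)\,ds+\e\,d\bm B_s,\quad \bm X_0=\bx,\qquad a_s=\lambda+\E[\sigma_0(\mu_{\bm X_t})\mid\mathcal F_s],
\]
where $\bm B$ is a standard Brownian motion. For $\lambda=0$ this is the trembling hand system of \cite{Gra25}, in which our $\e$ is written $\e^N$.

We use the following classical facts \cite[Chapters IV and V]{LSU68}. Equation \eqref{eq:pde} has a solution that is continuous for $t\ge0$, is $C^{1,2}$ for $t>0$, and satisfies $|u-\lambda|\le S$. By Duhamel's formula, $Du$ is bounded on bounded time intervals, with a bound that depends on $N$ and $\e$ but not on $\lambda$, and $Du(t)\to Du(0)$ in $L^1_{loc}$ as $t\to0$.

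By \emph{the entropy solution} $\sigma_N$ we mean the $L^1_{loc}$ limit of $\sigma_{N,\e}$ as $\e\to0$. Its existence is proved again below. It satisfies Kru\v zkov's inequalities, so it is the solution considered in \cite{Gra25} whenever the hypotheses there hold.

\subsection{Notation and basic definitions}

We fix $T>0$ and take $t\in[0,T]$. The letter $C$ denotes constants that depend only on $d,K,L,M,S,T$, and $K_T=Ke^{LT}$. We write $|\bx|$ for the Euclidean norm and $\|\bx\|=N^{-1/2}|\bx|$. For $\bx,\by\in(\R^d)^N$, the distance $W_2(\mu_{\bx},\mu_{\by})$ is the minimum of $\|\bx-\by\|$ over relabelings of $\by$.

Let $\mathcal M$ be the set of nondecreasing right-continuous $f:\R\to\R$ with $|f(\lambda)-\lambda|\le S$. We give it the L\'evy distance
\[
\dL(f,g)=\inf\{\delta>0:\ f(\lambda)\le g(\lambda+\delta)+\delta\ \text{ and }\ g(\lambda)\le f(\lambda+\delta)+\delta\ \text{ for all }\lambda\}.
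\]
Note that $\dL\le S$. Rotating completed graphs by $45^\circ$ turns $\dL$ into a multiple of the uniform distance between $1$-Lipschitz functions, so $\mathcal M$ is complete. Convergence in $\dL$ implies convergence at each continuity point of the limit. By right-continuity, an inequality of the form $f\le g(\cdot+\delta)+\delta'$ is preserved under limits in $f,g,\delta,\delta'$.

If $\delta=\dL(f,g)$, then $|f-g|\le g(\cdot+\delta)-g(\cdot-\delta)+\delta$. Integrating over a bounded interval $I$ gives
\begin{equation}\label{eq:levyL1}
\int_I|f-g|\,d\lambda\le(3|I|+4S)\,\dL(f,g).
\end{equation}
Lemma \ref{lem:basic} shows that $\lambda\mapsto\sigma_{N,\e}(t,\bx,\lambda)$ belongs to $\mathcal M$. We denote this function by $\sigma_{N,\e}(t,\bx)$.

\section{Examples and lower bounds}\label{sec:examples}

In this section $\sigma(t,\mu_{\bx})$ is the limit in $\mathcal M$ of $\sigma_{N,\e}(t,\bx)$ as $\e\to0$. It exists by Theorem \ref{thm:main}, whose proof does not use the examples. All the examples satisfy Assumptions \ref{as:b}, \ref{as:sigma} and \ref{as:extra}.

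\subsection{A shock that forces a logarithm}

\begin{proposition}\label{prop:log}
There are data $b,\sigma_0$ such that, whenever $\kappa=\e^2/N$ is small enough,
\[
\sup_{\bx}\dL\big(\sigma_{N,\e}(2,\bx),\sigma(2,\mu_{\bx})\big)\ge\tfrac14\sqrt{\kappa\log(1/\kappa)} .
\]
\end{proposition}

\begin{proof}
Let $b(t,a,x)=\vartheta(t)g(a)e_1$. Here $\vartheta\ge0$ is smooth, is supported in $[0,1]$ and has integral $1$, and $g\in C_c^\infty(\R)$ satisfies $g(a)=a$ on $[-2,2]$. Let $\sigma_0(m)=f(\int x^1dm)$, where $f$ is smooth, odd and nonincreasing, with $f(z)\le-z$ on $[0,1]$ and $f=-1$ on $[1,\infty)$. For $|\lambda|\le1$ we have $\sigma_{N,\e}(t,\bx,\lambda)=U(t,z,\lambda)$, where $z=\frac1N\sum_jx_j^1$ and
\[
\partial_tU+\vartheta(t)U\partial_zU=\tfrac\kappa2\partial_z^2U,\qquad U(0,z,\lambda)=f(z)+\lambda .
\]
As $\kappa\to0$, the function $U(2,\cdot,\lambda)$ tends to the entropy solution of the Burgers equation at time $1$. By the Lax--Oleinik formula this is $\lambda-\operatorname{sgn}(z-\lambda)$. Since $U$ is nonincreasing in $z$, the convergence holds at every $z\ne\lambda$. Thus $\sigma(2,\mu_{\bx},\lambda)=\lambda-1$ when $|\lambda|<1$ and $\lambda<z$.

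The function $U(1,\cdot,0)$ is odd, nonincreasing and at least $-1$. Hence it is at least $-1+1_{\{z\le0\}}$. For $1\le t\le2$ the equation is the heat equation, so with $Z$ standard normal,
\[
U(2,2\delta,0)\ge-1+\Prob(Z\ge2\delta/\sqrt\kappa).
\]
Take $\delta=\frac14\sqrt{\kappa\log(1/\kappa)}$. If the L\'evy distance at a point with $z=2\delta$ were less than $\delta$, we would have $U(2,2\delta,0)\le2\delta-1$. This fails for small $\kappa$, because the probability above is $\kappa^{1/8+o(1)}$.
\end{proof}

In this example the limit has a jump of size $2$ in $\bx$. The uniform error at a fixed $\lambda$ therefore does not tend to zero, and some shift is unavoidable.

\subsection{Examples without drift}\label{sec:nodrift}

If $b=0$, then $\sigma_{N,\e}(1,0,\lambda)=\lambda+\E\sigma_0(\mu_{\e\bm B_1})$. For $\sigma_0(m)=\int\min(|x|,1)\,dm$ this gives
\[
\dL\big(\sigma_{N,\e}(1,0),\sigma(1,\delta_0)\big)=\tfrac12\E\min(\e|B_1|,1)\ge c\e
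\]
for every $N$, where $B$ is a Brownian motion in $\R^d$.

Next let $\gamma$ be the standard Gaussian measure, $\sigma_0(m)=\min(W_2(m,\gamma),1)$ and $\e=1$. Then $\sigma_{N,1}(1,0,\lambda)\to\lambda$ as $N\to\infty$. The error is at least a constant times $N^{-1/d}$, since for small $c$ any $N$ balls of radius $cN^{-1/d}$ carry at most half the mass of $\gamma$.

\section{Main results}\label{sec:results}

In our normalization, with $\lambda=0$ and $\mathcal V_N=\int|D_{\bx}[\sigma_0(\mu_{\bx})]|\,d\bx$, the estimate of \cite[Theorem 3.3]{Gra25} reads
\begin{equation}\label{eq:old}
\int_{(\R^d)^N}|\sigma_{N,\e}-\sigma_N|(t,\bx,0)\,d\bx\le C_b\,\e\,(Nd)^{7/2}e^{Ld(2N+1)t}(1+\mathcal V_N).
\end{equation}
Our first theorem replaces it by a bound that does not deteriorate as $N$ grows.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:b} and \ref{as:sigma} hold. There is a unique family of functions $\sigma(t,m)=\sigma(t,m,\cdot)\in\mathcal M$, for $t\in[0,T]$ and $m\in\PP$, such that
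\begin{equation}\label{eq:main}
\sigma(t,m,\lambda-\delta)-\e^N\le\sigma_{N,\e}(t,\bx,\lambda)\le\sigma(t,m,\lambda+\delta)+\e^N
\end{equation}
for all $N\ge1$, $\e\in(0,1]$, $\bx\in(\R^d)^N$ and $\lambda\in\R$, where
\[
\delta=C\e\sqrt{\log(e/\e)}+Ke^{Lt}W_2(\mu_{\bx},m).
\]
For every $N$, $t$ and $\lambda$ we have $\sigma(t,\mu_{\bx},\lambda)=\sigma_N(t,\bx,\lambda)$ for a.e.\ $\bx$.
\end{theorem}

By Proposition \ref{prop:log}, the order $\e\sqrt{\log(e/\e)}$ cannot be improved for any fixed $N$. Away from the jumps of $\sigma(t,m)$, the theorem gives ordinary convergence.

\begin{corollary}\label{cor:generic}
Call $(t,m,\lambda)$ \emph{regular} if $\sigma(t,m)$ is continuous at $\lambda$. At a regular point,
\[
\sigma_{N_k,\e_k}(t,\bx_k,\lambda)\to\sigma(t,m,\lambda)\qquad\text{whenever }\e_k\to0\text{ and }W_2(\mu_{\bx_k},m)\to0 ,
\]
for arbitrary $N_k$. Moreover:
\begin{enumerate}
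\item For every $t$ and $\lambda$, in particular for $\lambda=0$, the measures $m$ giving a regular point form a dense $G_\delta$ subset of $\PP$. For every $N$, this set contains $\mu_{\bx}$ for a.e.\ $\bx$.
\item For every $t$ and $m$, all but countably many $\lambda$ give a regular point. For a.e.\ $\lambda$ the error is $O\big(\e_k\sqrt{\log(e/\e_k)}+W_2(\mu_{\bx_k},m)\big)$, with a constant that also depends on $(t,m,\lambda)$.
\end{enumerate}
\end{corollary}

The second theorem lets the population grow while the noise stays fixed. Put
\[
R(\kappa)=\big(\kappa\log(e/\kappa)\big)^{1/5},\qquad d_*=\max(d,5),\qquad [m]_5=\Big(\int|x|^5dm\Big)^{1/5}.
\]

\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{as:b}, \ref{as:sigma} and \ref{as:extra} hold. Let $\e\in(0,1]$, $t\in[0,T]$ and $m\in\PP$. There is $\sigma_{\infty,\e}(t,m)\in\mathcal M$ such that $\sigma_{N,\e}(t,\bx)\to\sigma_{\infty,\e}(t,m)$ in $\dL$ whenever $N\to\infty$ and $W_2(\mu_{\bx},m)\to0$. For all $N$ and $\bx$,
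\begin{align}
\dL\big(\sigma_{N,\e}(t,\bx),\sigma_{\infty,\e}(t,m)\big)&\le C\Big(W_2(\mu_{\bx},m)+(1+[m]_5)N^{-1/d_*}+R(\e^2/N)\Big),\label{eq:rateN}\\
\dL\big(\sigma_{\infty,\e}(t,m),\sigma(t,m)\big)&\le C\e,\label{eq:rateeps}\\
\dL\big(\sigma_{N,\e}(t,\bx),\sigma(t,\mu_{\bx})\big)&\le C\big(\e+R(\e^2/N)\big).\label{eq:joint}
\end{align}
\end{theorem}

The right-hand side of \eqref{eq:joint} is at most $C\e$ when $N\ge\e^{-4}$, so the logarithm disappears for large populations. By Section \ref{sec:nodrift}, the rate in \eqref{eq:rateeps} is optimal, and so is the order in $N$ of \eqref{eq:rateN} when $d\ge6$. By \eqref{eq:levyL1}, both theorems also bound the error integrated in $\lambda$ over a bounded interval, at each initial distribution.

Finally, a careful use of Kuznetsov's method improves \eqref{eq:old} in its own norm. The polynomial factor drops to order $(Nd)^{1/4}$, and the exponent is essentially halved.

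\begin{proposition}\label{prop:L1}
Under Assumptions \ref{as:b} and \ref{as:sigma},
\[
\int_{(\R^d)^N}|\sigma_{N,\e}-\sigma_N|(t,\bx,0)\,d\bx\le\e\big(4t+2Lt^2\sqrt{Nd}\big)^{1/2}e^{L(Nd+1)t}\,\mathcal V_N .
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

An $L^1$ argument in dimension $Nd$ loses a factor $e^{CN}$. Passing from an integral to a point loses a further factor $\e^{-CN}$. We will show that shifting the datum by $\delta$ gains a factor $e^{-cN\delta^2/\e^2}$, which outweighs both losses.

\subsection{Weighted stability}

We start with a form of the inequality of Kru\v zkov and Kato.

\begin{lemma}\label{lem:kato}
Let $\beta(t,a,z)$, $z\in\R^q$, be a vector field such that $\beta$ and $D_z\beta$ are bounded and continuous. Let $\mathcal A=\operatorname{tr}(\Gamma D_z^2)$ for a constant matrix $\Gamma\ge0$. Let $U$ and $V$ be bounded, continuous for $t\ge0$ and $C^{1,2}$ for $t>0$, and suppose both solve $\partial_tU+\beta(t,U,z)\cdot DU=\mathcal AU$. If $w\ge0$ is smooth and decays exponentially in $z$ together with its derivatives, then
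\[
\Big[\int(U-V)_+w\,dz\Big]_{s=0}^{s=t}\le\int_0^t\!\int\!\int_{\{V<a<U\}}\big(\partial_sw+\dv_z(\beta(s,a,z)w)+\mathcal Aw\big)\,da\,dz\,ds .
\]
\end{lemma}

\begin{proof}
The field $Q=\int_V^{\max(U,V)}\beta(s,a,z)\,da$ is locally Lipschitz in $z$ for $s>0$, and
\[
\dv Q=1_{\{U>V\}}\big(\beta(s,U,z)\cdot DU-\beta(s,V,z)\cdot DV\big)+\int_{\{V<a<U\}}\dv_z\beta\,da .
\]
By convexity, $\mathcal A(U-V)_+\ge1_{\{U>V\}}\mathcal A(U-V)$ in distributions. Hence
\[
\partial_s(U-V)_++\dv Q-\mathcal A(U-V)_+\le\int_{\{V<a<U\}}\dv_z\beta\,da .
\]
Test this inequality with $w$.
\end{proof}

We call $w$ \emph{admissible} if $\partial_sw+\dv_z(\beta(s,a,z)w)+\mathcal Aw\le0$ for every $a$. In that case $\int(U-V)_+w\,dz$ is at most its initial value. Put $\omega(\bx)=\exp(1-\sqrt{1+|\bx|^2})$, so that $|D\omega|\le\omega$ and $\Delta\omega\le\omega$.

\begin{lemma}\label{lem:basic}
The solution $u=\sigma_{N,\e}$ is unique and symmetric in $x_1,\dots,x_N$. It is continuous and nondecreasing in $\lambda$. With a constant $C_N$ independent of $\e$,
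\begin{gather}
\int\big(u(t,\bx,\lambda)-u(t,\bx,\lambda')\big)_+\omega(\bx)\,d\bx\le C_N(\lambda-\lambda')_+,\label{eq:L1lambda}\\
u(t,\bx,\lambda)\le u\big(t,\by,\lambda+Ke^{Lt}W_2(\mu_{\bx},\mu_{\by})\big).\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
Let $c=M\sqrt N+2NdL+\frac12$. The weight $e^{-cs}\omega$ is admissible for $\beta=\bb$ and $\mathcal A=\frac{\e^2}2\Delta$. This gives \eqref{eq:L1lambda} and uniqueness, hence monotonicity and symmetry. Continuity in $\lambda$ follows from \eqref{eq:L1lambda} and the bound on $Du$.

For \eqref{eq:lip}, fix $\delta>0$ and take
\begin{equation}\label{eq:beta}
z=(\bx,\by),\qquad\beta(s,a,z)=\big(\bb(s,a,\bx),\bb(s,a,\by)\big).
\end{equation}
Let $\mathcal A=\frac{\e^2}2\sum_{j,k}(\partial_{x_j^k}+\partial_{y_j^k})^2$. Then $U=u(s,\bx,\lambda)$ and $V=u(s,\by,\lambda+\delta)$ both solve the equation in Lemma \ref{lem:kato}. Let $\chi\ge0$ be smooth, nonincreasing, and positive exactly on $(-\infty,\delta^2)$. Set
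\[
w=e^{-cs}\omega(\bx)\,\chi\big(K^2e^{2Ls}\|\bx-\by\|^2\big).
\]
We have $(\partial_s+\beta\cdot D)(e^{2Ls}\|\bx-\by\|^2)\ge0$, and $\mathcal A$ commutes with multiplication by functions of $\bx-\by$. So $w$ is admissible. By Assumption \ref{as:sigma}, $(U-V)_+w=0$ at $s=0$. Therefore $U\le V$ at time $t$ wherever $Ke^{Lt}\|\bx-\by\|<\delta$. Continuity in $\lambda$ and symmetry give \eqref{eq:lip}.
\end{proof}

\subsection{Doubling of variables with an exponential weight}

\begin{proposition}\label{prop:two}
Let $N$ and $N'$ divide $P$, and let $\eta\in(0,1]$ satisfy $\e^2P/N\le\eta^2$ and $\e'^2P/N'\le\eta^2$. If $\bx^0\in(\R^d)^N$ and $\by^0\in(\R^d)^{N'}$ have the same empirical measure, then
\[
\sigma_{N,\e}(t,\bx^0,\lambda)\le\sigma_{N',\e'}\big(t,\by^0,\lambda+C\eta\sqrt{\log(e/\eta)}\big)+\eta^P .
\]
\end{proposition}

\begin{proof}
Let $\hat{\bx}\in(\R^d)^P$ be obtained by repeating each entry of $\bx$ consecutively $P/N$ times, and define $\hat{\by}$ likewise. These maps preserve $\|\cdot\|$ and the empirical measure. After relabeling we may assume $\hat{\bx}^0=\hat{\by}^0$. Set $\ell=\log(e/\eta)\ge1$ and $\theta=\sqrt\ell/\eta\ge1$.

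For $\delta>0$, we apply Lemma \ref{lem:kato} with $\beta$ as in \eqref{eq:beta}, $\mathcal A=\frac{\e^2}2\Delta_{\bx}+\frac{\e'^2}2\Delta_{\by}$, and
\[
U=\sigma_{N,\e}(s,\bx,\lambda+K_T\eta),\qquad V=\sigma_{N',\e'}(s,\by,\lambda+K_T\eta+\delta).
\]

\emph{Step 1: the weight.} Let $c=2M+2dL+4e^{2LT}\ell$ and $w=e^{-P\phi}$, where
\[
\phi=\theta e^{Ls}\sqrt{\eta^2+\|\hat{\bx}-\hat{\by}\|^2}+\sqrt{1+\|\bx-\bx^0\|^2}+\sqrt{1+\|\by-\by^0\|^2}+cs .
\]
Applied to the first term of $\phi$, the operator $\partial_s+\beta\cdot D$ gives a nonnegative result, because $|D_xb|\le L$. Hence $\partial_s\phi+\beta\cdot D\phi\ge c-2M$. Also $\dv_z\beta\le2PdL$. Finally, $\phi$ is convex in $z$, and both $\sqrt N|D_{\bx}\phi|$ and $\sqrt{N'}|D_{\by}\phi|$ are at most $2\theta e^{LT}$. Thus
\[
\mathcal Aw\le\frac{P^2}2\Big(\frac{\e^2}N+\frac{\e'^2}{N'}\Big)4\theta^2e^{2LT}w\le4Pe^{2LT}\ell\,w .
\]
By the choice of $c$, the weight $w$ is admissible.

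\emph{Step 2: the initial integral.} Normalize Lebesgue measure on each factor so that the unit ball of $\|\cdot\|$ has measure one. Then
\[
\int e^{-N\|\bx-\bx^0\|}d\bx=\frac{(Nd)!}{N^{Nd}}\le d^{Nd},
\]
and likewise in $\by$. At $s=0$, since $P\theta\ge1$,
\[
(U-V)_+\le K\big(\|\hat{\bx}-\hat{\by}\|-\delta/K\big)_+\le K\exp\big(P\theta(\|\hat{\bx}-\hat{\by}\|-\delta/K)\big).
\]
Since $P\ge N,N'$, we conclude that
\begin{equation}\label{eq:upper}
\int(U-V)_+w\,dz\le Kd^{2Pd}e^{-P\theta\delta/K}
\end{equation}
at time $0$. By Step 1 the same bound holds at time $t$.

\emph{Step 3: from the integral to a point.} Let
\[
G=\big(\sigma_{N,\e}(t,\bx^0,\lambda)-\sigma_{N',\e'}(t,\by^0,\lambda+2K_T\eta+\delta)\big)_+ .
\]
The set where $\|\bx-\bx^0\|\le\eta$ and $\|\by-\by^0\|\le\eta$ has measure at least $\eta^{2Pd}$. On this set, at time $t$, we have $(U-V)_+\ge G$ by \eqref{eq:lip}, and $\phi\le3e^{LT}\sqrt\ell+3+cT$. So \eqref{eq:upper} gives
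\[
G\le K(d/\eta)^{2Pd}\exp\big(P(3e^{LT}\sqrt\ell+3+cT-\theta\delta/K)\big)\le\exp\big(P(C_1\ell-\theta\delta/K)\big),
\]
where $C_1$ depends only on $d,K,L,M,T$. The choice $\delta=K(C_1+1)\eta\sqrt\ell$ gives $G\le e^{-P\ell}\le\eta^P$.
\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:generic}]
Apply Proposition \ref{prop:two} in both directions, with $N=N'=P$ and $\eta=\max(\e,\e')$. It shows that $\sigma_{N,\e}(t,\bx)$ is Cauchy in $\mathcal M$ as $\e\to0$. Taking instead $P=NN'$, $\e'=\e$ and $\eta=\e\sqrt P$, we see that the limit depends only on $\mu_{\bx}$, and not on the number of points used to represent it. Call it $\sigma(t,\mu_{\bx})$.

Any two empirical measures can be represented with the same number of points. So \eqref{eq:lip} gives
\begin{equation}\label{eq:liplimit}
\sigma(t,m,\lambda)\le\sigma\big(t,m',\lambda+Ke^{Lt}W_2(m,m')\big)
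\end{equation}
for empirical $m,m'$. Thus $\sigma(t,\cdot)$ is Lipschitz from a dense subset of $\PP$ into $\mathcal M$. It extends to $\PP$, and \eqref{eq:liplimit} continues to hold.

Now take $N=N'=P$ and $\eta=\e$ in Proposition \ref{prop:two}, in both directions, and let $\e'\to0$. This gives \eqref{eq:main} for $m=\mu_{\bx}$, and \eqref{eq:liplimit} gives it for all $m$. Uniqueness of $\sigma$ and convergence at regular points follow from \eqref{eq:main}. So does part (2) of the corollary, since a monotone function has countably many jumps and is differentiable almost everywhere.

Fix $t$ and $\lambda$, and let $j(m)=\sigma(t,m,\lambda)-\sigma(t,m,\lambda-)\ge0$. By \eqref{eq:liplimit}, $j$ is upper semicontinuous, so $\{j=0\}$ is a $G_\delta$ set. For every $r>0$, \eqref{eq:main} gives
\[
j(\mu_{\bx})\le\liminf_{\e\to0}\big(\sigma_{N,\e}(t,\bx,\lambda+r)-\sigma_{N,\e}(t,\bx,\lambda-r)\big).
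\]
By Fatou's lemma and \eqref{eq:L1lambda}, $\int j(\mu_{\bx})\omega\,d\bx\le2C_Nr$. Hence $j(\mu_{\bx})=0$ for a.e.\ $\bx$, for every $N$. In particular $\{j=0\}$ is dense, which proves part (1). It also follows that $\sigma_{N,\e}(t,\bx,\lambda)\to\sigma(t,\mu_{\bx},\lambda)$ boundedly and for a.e.\ $\bx$. This identifies the limit with $\sigma_N$.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:proof2}

Assumption \ref{as:extra} is in force in this section. When $\e$ is fixed and $\delta$ is small, the gain $e^{-cN\delta^2/\e^2}$ no longer outweighs a loss of $e^{CN}$. However, all players respond to the same scalar. After discretizing that scalar and time, their possible displacements are described by a number of parameters that does not depend on $N$. We carry out the $L^1$ argument in these parameters only. This reduces the problem to one about independent particles.

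Fix $t\in(0,T]$; the case $t=0$ is immediate. A \emph{scheme} is a finite sequence $\Phi=(\Phi_0,\dots,\Phi_{J-1})$ of maps $\R^d\to\R^d$ such that, with $h=t/J$,
\[
|\Phi_k-\mathrm{id}|\le2Mh,\qquad\operatorname{Lip}(\Phi_k-\mathrm{id})\le2Lh .
\]
Letting these maps act on each particle, we define
\begin{equation}\label{eq:scheme}
\bm X_0=\bx,\qquad\bm X_{k+1}=\Phi_k(\bm X_k)+\e(\bm B_{(k+1)h}-\bm B_{kh}),\qquad F^\Phi_{N,\e}(\bx)=\E\,\sigma_0(\mu_{\bm X_J}).
\end{equation}

\begin{proposition}\label{prop:reduction}
Let $\e,\e'\in(0,1]$, $\bx\in(\R^d)^N$, $\by\in(\R^d)^{N'}$ and $\kappa=\max(\e^2/N,\e'^2/N')$. Then
\[
\dL\big(\sigma_{N,\e}(t,\bx),\sigma_{N',\e'}(t,\by)\big)\le\sup_\Phi\big|F^\Phi_{N,\e}(\bx)-F^\Phi_{N',\e'}(\by)\big|+CR(\kappa).
\]
\end{proposition}

Write $u=\sigma_{N,\e}$ and $v=\sigma_{N',\e'}$. Since $\partial_ab$ and $Du$ are bounded, the difference quotients of $u$ in $\lambda$ solve linear parabolic equations with bounded coefficients and initial value $1$. They are therefore bounded. By interior Schauder estimates, $\partial_tu$, $Du$ and $D^2u$ are continuous in $(t,\bx,\lambda)$ for $t>0$. The Feynman--Kac formula for the difference quotients then shows that $\partial_\lambda u$ exists and is continuous. Differentiating \eqref{eq:lip}, we get
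\begin{equation}\label{eq:grad}
|Du\cdot\bm z|\le K_T\|\bm z\|\,\partial_\lambda u\qquad\text{for all }\bm z\in(\R^d)^N .
\end{equation}
The same holds for $v$.

\subsection{One time step}

Fix $\lambda\in\R$ and an integer $n\ge2$, and put $h=t/n^2$ and $\rho=h/n$. Let $a_1<\dots<a_n$ be equally spaced points of $I=[\lambda-S,\lambda+3S]$, including its endpoints. Let $\psi=(\psi_1,\dots,\psi_n)$ be the corresponding piecewise linear hat functions. On $I$ they satisfy
\[
\psi_i\ge0,\qquad\sum_i\psi_i=1,\qquad\sum_i\psi_i(a)|a-a_i|\le\frac{4S}{n-1}.
\]
Define
\[
\Sigma(c)=\Big\{\zeta\in[0,\infty)^n:\sum_i\zeta_i\le c\Big\},\qquad\Psi_{r,\zeta}(x)=x-\sum_i\zeta_i\,b(r,a_i,x),
\]
and
\[
G(r,\bx,\by;\alpha,\alpha')=\big(u(r,\bx,\alpha)-v(r,\by,\alpha')\big)_+ .
\]
Note that $G\le2S$ when $\alpha\le\alpha'$. Let $\bm B$ and $\bm B'$ be independent Brownian motions in $(\R^d)^N$ and $(\R^d)^{N'}$.

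\begin{lemma}\label{lem:step}
There is a constant $A$, depending only on $d,K,L,M,S,T$, with the following property. Suppose that $h\le r\le t$ and
\[
\lambda\le\alpha,\qquad\alpha+A\rho\le\alpha'-A\rho,\qquad\alpha'\le\lambda+2S .
\]
Let $\xi$ be uniform on $\Sigma(h+\rho)$ and independent of $\bm B,\bm B'$. Then, for all $\bx,\by$,
\begin{multline*}
(n+1)^{-n}G(r,\bx,\by;\alpha,\alpha')\\
\le\E\,G\big(r-h,\Psi_{r,\xi}(\bx)+\e\bm B_h,\Psi_{r,\xi}(\by)+\e'\bm B'_h;\alpha+A\rho,\alpha'-A\rho\big)+8Se^{-1/(2\kappa)} .
\end{multline*}
\end{lemma}

\begin{proof}
For $\zeta\in\Sigma(h+\rho)$ and $s\in[0,h]$, let
\[
\bm X_s^\zeta=\Psi_{r,\zeta}(\bx)+\e\bm B_s,\qquad\bm Y_s^\zeta=\Psi_{r,\zeta}(\by)+\e'\bm B'_s .
\]
Let $\tau$ be the minimum of $h$ and the first time at which $\e\|\bm B_s\|$ or $\e'\|\bm B'_s\|$ reaches $(\sqrt d+1)\sqrt h$. It does not depend on $\zeta$.

We recall the Gaussian concentration inequality \cite{Led01}: a $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $c$ with probability at most $e^{-c^2/(2\Lambda^2)}$. The variable $\e\|\bm B_h\|$ has mean at most $\sqrt{dh}$, and for it $\Lambda\le\sqrt{\kappa h}$. By L\'evy's maximal inequality, taking the supremum over $s\le h$ at most doubles the tail probability. The same applies to $\bm B'$, so
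\begin{equation}\label{eq:tau}
\Prob(\tau<h)\le4e^{-1/(2\kappa)} .
\end{equation}

For $s\le\tau$ and $a\in I$, Assumptions \ref{as:b} and \ref{as:extra} give
\begin{equation}\label{eq:freeze}
\Big\|\bb(r-s,a,\bm X_s^\zeta)-\sum_i\psi_i(a)\bb(r,a_i,\bx)\Big\|\le L\Big((\sqrt d+2)\sqrt h+2Mh+\frac{4S}{n-1}\Big)\le\frac{A_0}n ,
\end{equation}
where $A_0$ depends only on $d,L,M,S,T$. The same bound holds with $\bm Y_s^\zeta$ and $\by$. Put $A=K_T(M+A_0)$ and $e_s=K_T(M\rho+A_0s/n)$, so that $e_h=A\rho$. Define
\[
U_s(\zeta)=u(r-s,\bm X_s^\zeta,\alpha+e_s),\qquad V_s(\zeta)=v(r-s,\bm Y_s^\zeta,\alpha'-e_s).
\]
Both take values in $I$. Since $\|\bm X_0^\zeta-\bx\|$ and $\|\bm Y_0^\zeta-\by\|$ are at most $M\rho$ on $\Sigma(\rho)$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:start}
(U_0-V_0)_+\ge G(r,\bx,\by;\alpha,\alpha')\qquad\text{on }\Sigma(\rho).
\end{equation}

We compute the drift of $U_s(\zeta)$ by It\^o's formula and \eqref{eq:pde}, and bound it using \eqref{eq:grad} and \eqref{eq:freeze}. For $s<\tau$ the drift is
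\[
\bb(r-s,U_s,\bm X_s^\zeta)\cdot Du+\frac{K_TA_0}n\partial_\lambda u\ \ge\ \sum_i\psi_i(U_s)\bb(r,a_i,\bx)\cdot Du=-\psi(U_s)\cdot D_\zeta U_s .
\]
In the same way, the drift of $V_s(\zeta)$ is at most $-\psi(V_s)\cdot D_\zeta V_s$. Let $Q_s=\int_{V_s}^{\max(U_s,V_s)}\psi(a)\,da$. Its components are nonnegative and sum to $(U_s-V_s)_+$. It is Lipschitz in $\zeta$, and we use the following representative of its divergence:
\[
\dv_\zeta Q_s=1_{\{U_s>V_s\}}\big(\psi(U_s)\cdot D_\zeta U_s-\psi(V_s)\cdot D_\zeta V_s\big).
\]
By Tanaka's formula, $d(U_s-V_s)_+\ge-\dv_\zeta Q_s\,ds+d\mathcal N_s$ up to time $\tau$. Here $\mathcal N$ is a martingale, because $Du$ and $Dv$ are bounded. (If $r=h$, we first work on $[0,s]$ with $s<h$ and then use continuity.)

Let $\chi:\R\to[0,1]$ be smooth and vanish on $[\rho,\infty)$, and put $\chi_s(\zeta)=\chi(\sum_i\zeta_i-s)$. Then $(U_s-V_s)_+\partial_s\chi_s=-Q_s\cdot D_\zeta\chi_s$, and therefore
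\[
\E\big[\chi_\tau(U_\tau-V_\tau)_+\big]-\chi_0(U_0-V_0)_+\ge-\E\int_0^\tau\dv_\zeta(\chi_sQ_s)\,ds .
\]
Integrate over $\Sigma(h+\rho)$; all the integrands are bounded, so Fubini's theorem applies. The field $\chi_sQ_s$ vanishes on the face $\sum_i\zeta_i=h+\rho$ and has nonpositive outward flux through the faces $\zeta_i=0$. So the right-hand side has nonnegative integral. Letting $\chi$ increase to $1_{(-\infty,\rho)}$ and using \eqref{eq:start}, we obtain
\[
|\Sigma(\rho)|\,G(r,\bx,\by;\alpha,\alpha')\le\E\int_{\Sigma(h+\rho)}(U_\tau-V_\tau)_+\,d\zeta .
\]
The ratio $|\Sigma(h+\rho)|/|\Sigma(\rho)|$ equals $(n+1)^n$. On $\{\tau<h\}$ we bound the integrand by $2S$ and use \eqref{eq:tau}. This proves the lemma.
\end{proof}

\subsection{Reduction to independent particles}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Let $\mathcal D$ be the supremum in the statement, and put $\delta=\mathcal D+(2AT+1)/n$. We estimate $G_0=G(t,\bx,\by;\lambda,\lambda+\delta)$. If $\delta>2S$ then $G_0=0$, so assume $\delta\le2S$.

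Let $J=n^2$. Let $\xi_0,\dots,\xi_{J-1}$ be uniform on $\Sigma(h+\rho)$, independent of each other and of the Brownian motions. For each value of these variables, $\Phi_k=\Psi_{t-kh,\xi_k}$ is a scheme. Let $\bm X_k$ and $\bm Y_k$ be given by \eqref{eq:scheme}, using $(\bx,\e,\bm B)$ and $(\by,\e',\bm B')$ respectively.

For $k=0,\dots,J-1$, apply Lemma \ref{lem:step} conditionally on $(\bm X_k,\bm Y_k)$, with
\[
r=t-kh,\qquad\alpha=\lambda+kA\rho,\qquad\alpha'=\lambda+\delta-kA\rho .
\]
Its hypotheses hold because $JA\rho=At/n$. We obtain
\[
G_0\le(n+1)^{n^3}\Big(\E\big(\sigma_0(\mu_{\bm X_J})-\sigma_0(\mu_{\bm Y_J})-\mathcal D-\tfrac1n\big)_++8Sn^2e^{-1/(2\kappa)}\Big).
\]

Condition on the $\xi_k$. Then $\sigma_0(\mu_{\bm X_J})-\sigma_0(\mu_{\bm Y_J})$ is bounded by $2S$ and has mean at most $\mathcal D$. Write the increments of $\bm B$ as $\sqrt h\,\bm Z_k$. Changing each $\bm Z_k$ by $\bm z_k$ changes $\bm X_J$, in the norm $\|\cdot\|$, by at most
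\[
e^{2LT}\e\sqrt h\sum_k\|\bm z_k\|\le e^{2LT}\sqrt{T\kappa}\,\Big(\sum_k|\bm z_k|^2\Big)^{1/2}.
\]
The same holds for $\bm Y_J$. Gaussian concentration therefore applies with $\Lambda=Ke^{2LT}\sqrt{2T\kappa}$. It gives
\[
G_0\le10Sn^2(n+1)^{n^3}\exp\Big(-\frac c{n^2\kappa}\Big)
\]
for some $c\in(0,\frac12]$ depending only on $K,L,T$. Hence there is $c_0\in(0,1]$, depending only on $c$ and $S$, such that $G_0\le1/n$ whenever $\kappa n^5\log n\le c_0$. This holds for every $\lambda$, and also with $u$ and $v$ exchanged. For such $n$ the L\'evy distance is therefore at most $\delta$.

Choose $n=\lfloor c_0^{1/5}/R(\kappa)\rfloor$. If $n\ge2$, then $\log n\le\log(e/\kappa)$, so $\kappa n^5\log n\le c_0$ and $\delta\le\mathcal D+CR(\kappa)$. If $n<2$, then $R(\kappa)>c_0^{1/5}/2$, and the claim follows from $\dL\le S$.
\end{proof}

\subsection{The large population limit}

We use the case $p=2$, $q=5$ of \cite[Theorem 1]{FG15}. It implies that if $\bx'$ consists of $N$ independent samples from a probability measure $\nu$ on $\R^d$, then
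\begin{equation}\label{eq:FG}
\E\,W_2(\mu_{\bx'},\nu)\le C[\nu]_5\,N^{-1/d_*} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Fix a scheme $\Phi$. Consider two particles that start from $x$ and $x'$ and are driven by the same Brownian motion $B$, with strengths $\e$ and $\e'$. By the discrete Gronwall inequality,
\[
|X_J-X'_J|\le e^{2LT}\Big(|x-x'|+|\e-\e'|\sup_{s\le T}|B_s|\Big).
\]
Since $F^\Phi_{N,\e}$ is symmetric, it follows that for $\bx,\bx'\in(\R^d)^N$,
\begin{equation}\label{eq:Flip}
|F^\Phi_{N,\e}(\bx)-F^\Phi_{N,\e'}(\bx')|\le C\big(W_2(\mu_{\bx},\mu_{\bx'})+|\e-\e'|\big).
\end{equation}
Apply Proposition \ref{prop:reduction} with $N'=N$ and $\by=\bx$, and let $\e'\to0$. This proves \eqref{eq:joint}.

Next let $\nu\in\PP$ have $[\nu]_5<\infty$. Let $\nu^\Phi$ be the law of $X_J$ when $X_0$ has law $\nu$ and is independent of $B$. Since $|X_J|\le|X_0|+2MT+\sup_{s\le T}|B_s|$, we have $[\nu^\Phi]_5\le C(1+[\nu]_5)$. If we start \eqref{eq:scheme} from a vector $\bx'$ of independent samples from $\nu$, then $\bm X_J$ consists of independent samples from $\nu^\Phi$. Use \eqref{eq:Flip} to replace $\bx$ by $\bx'$, take expectations, and apply \eqref{eq:FG} to both $\nu$ and $\nu^\Phi$. This gives
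\[
|F^\Phi_{N,\e}(\bx)-\sigma_0(\nu^\Phi)|\le C\big(W_2(\mu_{\bx},\nu)+(1+[\nu]_5)N^{-1/d_*}\big),
\]
uniformly in $\Phi$. By Proposition \ref{prop:reduction}, for $N'\ge N$ and $\by\in(\R^d)^{N'}$,
\begin{multline}\label{eq:cauchy}
\dL\big(\sigma_{N,\e}(t,\bx),\sigma_{N',\e}(t,\by)\big)\\
\le C\big(W_2(\mu_{\bx},\nu)+W_2(\mu_{\by},\nu)+(1+[\nu]_5)N^{-1/d_*}+R(\e^2/N)\big).
\end{multline}

Let $m\in\PP$, and let $N,N'\to\infty$ with $\mu_{\bx},\mu_{\by}\to m$. The upper limit of the left-hand side of \eqref{eq:cauchy} is at most $CW_2(m,\nu)$. Compactly supported measures $\nu$ are dense, so this upper limit is zero. Since $\mathcal M$ is complete, the limit $\sigma_{\infty,\e}(t,m)$ exists and does not depend on the approximating sequence.

If $[m]_5<\infty$, take $\nu=m$ in \eqref{eq:cauchy} and let $N'\to\infty$ with $\mu_{\by}\to m$. This gives \eqref{eq:rateN}, which is trivial when $[m]_5=\infty$. Finally, let $N\to\infty$ and $\mu_{\bx}\to m$ in \eqref{eq:joint}, and use \eqref{eq:liplimit}. This gives \eqref{eq:rateeps}.
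\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded Lipschitz data, the trembling hand selection does not require the noise to decrease with the size of the population. Under Assumption \ref{as:extra}, the limits $\e\to0$ and $N\to\infty$ can be taken separately or together, at any measure in $\PP$, and they give the same element of $\mathcal M$.

Some questions remain. For the single datum $\lambda=0$, we obtain convergence of the value itself only at regular points, and we do not describe what happens on a shock. The lower bounds of Section \ref{sec:examples} leave a logarithmic gap when $1\ll N\ll\e^{-4}$, and we do not claim that the exponent $1/5$ in Theorem \ref{thm:fixed} is optimal. Lastly, an entropy solution need not give a Nash equilibrium of the unperturbed game \cite{GM24}. Our results do not address the conjecture in \cite[Remark 3.5]{Gra25} on when it does.

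\appendix

\section{Proof of Proposition \ref{prop:L1}}

Assume $\mathcal V_N<\infty$. Write $u=\sigma_{N,\e}(\cdot,\cdot,0)$ and $v=\sigma_N(\cdot,\cdot,0)$. Let $\omega_\iota(\bx)=\omega(\iota\bx)$, which increases to $1$ as $\iota\downarrow0$.

Differentiating \eqref{eq:pde}, we see that $p=Du$ satisfies, in distributions,
\[
\partial_tp-\tfrac{\e^2}2\Delta p+(\bb\cdot D)p+(\partial_a\bb\cdot p)p+(D_{\bx}\bb)^{\top}p=0 .
\]
By convexity of the norm,
\[
\partial_t|p|-\tfrac{\e^2}2\Delta|p|+\dv\big(\bb(t,u,\bx)|p|\big)\le L(Nd+1)|p| .
\]
Test with $\omega_\iota$, apply Gronwall's lemma, and let $\iota\to0$. We get
\begin{equation}\label{eq:BV}
\int|Du(s,\bx)|\,d\bx\le e^{L(Nd+1)s}\,\mathcal V_N .
\end{equation}

Let $g$ be the centered Gaussian density on $\R^{Nd}$ with covariance $\delta^2\mathrm{Id}$. For every vector $p$,
\begin{equation}\label{eq:gauss}
\int|p\cdot\bm z|\,g\,d\bm z\le\delta|p|,\qquad\int|p\cdot Dg|\,d\bm z\le\frac{|p|}\delta,\qquad\int|\bm z|\,g\,d\bm z\le\delta\sqrt{Nd}.
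\end{equation}
Put $w=g(\bx-\by)\omega_\iota(\by)$ and $H(s)=\iint|u(s,\bx)-v(s,\by)|\,w\,d\bx\,d\by$.

Apply Lemma \ref{lem:kato} to $u(s,\bx)$ and $\sigma_{N,\e'}(s,\by,0)$, with $\beta$ and $\mathcal A$ as in the proof of Proposition \ref{prop:two}. Add the inequality with the two functions exchanged, and let $\e'\to0$ by dominated convergence. Then $H(t)-H(0)$ is at most the integral, over $s,\bx,\by$ and over $a$ between $u$ and $v$, of
\[
\omega_\iota(\by)\dv_{\bx}\Theta+g(\bx-\by)\dv_{\by}\big(\bb(s,a,\by)\omega_\iota(\by)\big),
\]
where
\[
\Theta=\big(\bb(s,a,\bx)-\bb(s,a,\by)\big)g(\bx-\by)+\tfrac{\e^2}2Dg(\bx-\by).
\]
At time $s$, the second term contributes at most $(NdL+\iota M\sqrt N)H(s)$. For the first term we integrate by parts in $\bx$ and use \eqref{eq:gauss}. Its contribution is
\[
-\iint\operatorname{sgn}(u-v)\,\Theta|_{a=u}\cdot Du\;\omega_\iota(\by)\,d\bx\,d\by\le\Big(L\delta\sqrt{Nd}+\frac{\e^2}{2\delta}\Big)\int|Du(s)|\,d\bx .
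\]
The first inequality in \eqref{eq:gauss} also shows that $H(s)$ differs from $\int|u-v|(s)\,\omega_\iota\,d\bx$ by at most $\delta\int|Du(s)|\,d\bx$. Now use \eqref{eq:BV} and Gronwall's lemma, and let $\iota\to0$:
\[
\int|u-v|(t,\bx)\,d\bx\le\Big((2+Lt\sqrt{Nd})\,\delta+\frac{\e^2t}{2\delta}\Big)e^{L(Nd+1)t}\,\mathcal V_N .
\]
Minimizing over $\delta>0$ proves the proposition. \qed

\begin{thebibliography}{CDFP19}

\bibitem[Bre09]{Bre09} Y.~Brenier. $L^2$ formulation of multidimensional scalar conservation laws. \emph{Arch. Ration. Mech. Anal.}, 193:1--19, 2009.

\bibitem[CDFP19]{CDFP19} A.~Cecchin, P.~Dai Pra, M.~Fischer, and G.~Pelino. On the convergence problem in mean field games: a two state model without uniqueness. \emph{SIAM J. Control Optim.}, 57:2443--2466, 2019.

\bibitem[CDZ26]{CDZ26} L.~Campi, L.~Di Persio, and L.~Zorzi. Trembling-hand perfection in mean field games. arXiv:2609.05083, 2026.

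\bibitem[CG26]{CG26} G.~Ciampa and A.~Goffi. On the rate of the vanishing viscosity approximation for mean field games with nonlocal coupling. arXiv:2607.07526, 2026.

\bibitem[DJS26]{DJS26} S.~Daudin, J.~Jackson, and B.~Seeger. A selection principle for submodular potential mean field games. arXiv:2612.15559, 2026.

\bibitem[DT20]{DT20} F.~Delarue and R.~Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, 130:1000--1040, 2020.

\bibitem[FG15]{FG15} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem[Gig02]{Gig02} Y.~Giga. Viscosity solutions with shocks. \emph{Comm. Pure Appl. Math.}, 55:431--480, 2002.

\bibitem[GM24]{GM24} P.~J. Graber and A.~R. M\'esz\'aros. On some mean field games and master equations through the lens of conservation laws. \emph{Math. Ann.}, 2024.

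\bibitem[Gra25]{Gra25} P.~J. Graber. A ``trembling hand perfect'' equilibrium for a certain class of mean field games. arXiv:2506.11868, 2025.

\bibitem[HMC06]{HMC06} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem[Kru70]{Kru70} S.~N. Kru\v zkov. First order quasilinear equations in several independent variables. \emph{Math. USSR-Sb.}, 10:217--243, 1970.

\bibitem[Kuz76]{Kuz76} N.~N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. \emph{USSR Comput. Math. Math. Phys.}, 16(6):105--119, 1976.

\bibitem[Led01]{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

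\bibitem[LS23]{LS23} P.-L. Lions and B.~Seeger. Linear and nonlinear transport equations with coordinate-wise increasing velocity fields. arXiv:2307.05819, 2023.

\bibitem[LSU68]{LSU68} O.~A. Lady\v zenskaja, V.~A. Solonnikov, and N.~N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem[TT99]{TT99} E.~Tadmor and T.~Tang. Pointwise error estimates for scalar conservation laws with piecewise smooth solutions. \emph{SIAM J. Numer. Anal.}, 36:1739--1758, 1999.

\end{thebibliography}

\end{document}
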